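# Static Fairness Shields: The Price of Forgetting between Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness shield overrules some decisions of a deployed classifier so that the acceptance rates of two groups differ by at most $\kappa$. A *static* shield restarts after every period of $T$ decisions, and Simpson's paradox can make the union of its fair periods unfair. We ask what it costs to rule this out when $T$ is large. We consider demographic parity, independent inputs from a known, finite, biased and nondegenerate distribution, and runs in which every period contains at least $N$ individuals of each group. Here $N$ exceeds $1/(2\kappa)$ and is at most half the expected size of the smaller group. We construct a static shield that is periodically fair on every such run and whose expected cost per period is within $O(1)$ of a lower bound for all periodically fair shields. The known bounded-welfare shields lose $\Omega(\sqrt T)$. When $N\to\infty$, we determine the limiting price of forgetting in closed form for almost every such distribution, with a matching lower bound for all static shields. For unit costs, this price is below $0.36$ interventions per period.

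## 1 Introduction

Classifiers that decide on loans or jobs can be audited on the decisions they have actually made. Cano et al. (2025a) introduced *fairness shields* to guarantee that such audits are passed. A shield reads the classifier's recommendations one at a time and changes some of them, paying a cost for each change. In the *periodic* setting, the entire history must be fair at the end of every period of $T$ decisions.

The simplest periodic shields are *static*: they run the same bounded-horizon shield in each period and carry nothing over. The difficulty is that fair periods need not add up to a fair history. Cano et al. give two remedies. Their Static-Fair shield is correct if both groups appear exactly equally often in every period, which never happened in their experiments. Their Static-BW shield confines both acceptance rates to a fixed interval, and needs at least $\lceil 1/\kappa\rceil$ individuals of each group per period. They conclude that static shields intervene more than shields that adapt to the history.

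We ask how much of this extra cost is necessary: *what must a shield pay for forgetting its past periods?*

**Example 1 (Running example: a lender).** A lender receives 70% of its applications from group $a$ and 30% from group $b$. Its classifier accepts 50% of the former and 20% of the latter, while the regulator tolerates a gap of $\kappa=0.1$. In one quarter, a shield accepts 24 of 60 applicants from $a$ and 12 of 40 from $b$. In the next, it accepts 48 of 80 and 10 of 20. Each quarter has gap $0.1$, but the half-year has gap $72/140-22/60>0.14$.

**Fairness under concatenation.** We first characterize the sets of periods that remain fair however they are concatenated. After a change of coordinates, a separation argument of Kramkov and Xu (2019) shows that they are described by monotone curves. Static-Fair uses a vertical curve and Static-BW a horizontal one. The cheapest curve turns out to be slanted.

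**Optimal static shields.** Our main result concerns demographic parity with independent inputs from a known distribution that is biased and nondegenerate (Assumption 1). For large $T$, we construct a static shield that needs only $N>1/(2\kappa)$ individuals of each group per period. Its excess cost per period is $O(1)$, whereas every bounded-welfare shield has excess $\Omega(\sqrt T)$.

Suppose moreover that $N\to\infty$, while staying below half the expected size of the smaller group. Then, for almost every such distribution, the extra cost of making all concatenations fair, over that of making a single period fair, converges to
$$S=\frac{\lambda\sqrt{q\,\alpha(1-\alpha)}}{2p}.$$
Here $p$ and $q$ are the shares of the two groups, $\alpha$ is the optimal long-run acceptance rate of the first group, and $\lambda$ is the marginal intervention cost. For unit costs, $S<0.36$.

**Limits.** Two features of the result cannot be removed. A static shield has excess $\Omega(T)$ if $N$ is below an explicit threshold of order $1/\kappa$. Also, no static shield is near-optimal for all input distributions at once.

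The main text gives the constructions and ideas. Complete proofs are in the appendices.

## 2 Shielding with Restarts

We use the model of Cano et al. (2025a).

**Inputs and shields.** An *input* $x=(g,r,c)$ consists of a group $g\in\{a,b\}$, a recommendation $r\in\{0,1\}$, and a cost $c\ge0$. Inputs are drawn independently from a distribution $\theta$ with finite support $\mathcal X$. A *shield* with horizon $T$ maps the past inputs and the current one to a decision $y\in\{0,1\}$, where $1$ means accept. It pays $c$ if $y\ne r$. A *trace* is a finite sequence of pairs $(x,y)$ with $x\in\mathcal X$.

**Fairness.** For a trace, $n_g$ and $n_{g1}$ count the individuals of group $g$ who appeared and who were accepted. The *welfare* of $g$ is $\mathtt{WF}^g=n_{g1}/n_g$. Fix $\kappa\in(0,1)$. A trace is *fair* if $|\mathtt{WF}^a-\mathtt{WF}^b|\le\kappa$ or one group is absent. For an integer $N\ge1$, it is *$N$-balanced* if $n_a,n_b\ge N$.

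**Definition 1 (Classes of shields).** Let $\mathcal B$ be the set of $N$-balanced traces of length $T$ that a shield can generate. The shield is

- *$N$-fair* if every trace in $\mathcal B$ is fair;
- *$N$-composable* if every concatenation of traces in $\mathcal B$, with repetitions allowed, is fair;
- *$N$-BW* if one interval of length $\kappa$ contains both welfares of every trace in $\mathcal B$.

The least expected costs in these classes are $C_{\rm fin}\le C_{\rm stat}\le C_{\rm BW}$, all functions of $T$ and $N$. The *price of forgetting* is $C_{\rm stat}-C_{\rm fin}$.

Thus a shield is $N$-composable exactly when restarting it every $T$ steps gives periodic fairness on all runs with $N$-balanced periods. The optimal bounded-horizon shield FinHzn of Cano et al. is the cheapest $1$-fair shield, so its cost is at least $C_{\rm fin}$ for every $N$.

## 3 Fairness under Concatenation

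For a trace containing both groups, define the *group ratio* and the *margin* by
$$R=n_b/n_a,\qquad D=R\,(\kappa-\mathtt{WF}^a+\mathtt{WF}^b).$$
Fairness consists of the condition $D\ge0$ and the same condition with the groups exchanged. For real $s,t$ and any trace, let
$$\Lambda_{s,t}=\big(n_{b1}-(t-\kappa)n_b\big)-s\,(n_{a1}-t\,n_a).$$
This statistic is additive under concatenation. When both groups are present, it satisfies
$$\Lambda_{s,t}/n_a=D+(R-s)(\mathtt{WF}^a-t).\tag{1}$$

**Definition 2 (Monotone curves).** A *monotone curve* is a set $\{(s(z),t(z)):z\in\mathbb R\}$, where $s$ and $t$ are nondecreasing and $s(z)+t(z)=z$.

**Theorem 1 (Closure under concatenation).** Let $\mathcal S$ be a nonempty set of traces, each containing both groups. The following are equivalent.

1. Every concatenation of traces in $\mathcal S$ has $D\ge0$.
2. Every trace in $\mathcal S$ has $D\ge0$, and every two traces in $\mathcal S$ satisfy
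$$(R_1-R_2)(\mathtt{WF}^a_1-\mathtt{WF}^a_2)+\big(\sqrt{D_1}+\sqrt{D_2}\big)^2\ge0.$$
3. There is a monotone curve $\Gamma$ such that $\Lambda_{s,t}(\tau)\ge0$ for all $\tau\in\mathcal S$ and $(s,t)\in\Gamma$.

Applying the theorem to both orders of the groups characterizes composable shields. In particular, every failure of composability is witnessed by just two periods, suitably repeated.

The vertical line $s=1$ forces $n_a=n_b$, which is the condition for Static-Fair. The curve that rises along $s=0$ to height $u$ and then runs horizontally gives $\mathtt{WF}^a\le u$ and $\mathtt{WF}^b\ge u-\kappa$, as in Static-BW.

**Example 2 (Continuation of Example 1).** Both quarters have $D=0$, and the one with the larger group ratio has the lower welfares. This violates condition 2. If that quarter had the higher welfares instead, every concatenation would have $D\ge0$.

## 4 The Cost of Static Shields

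### 4.1 Separating the Unavoidable Cost

Let $p,q>0$ be the probabilities of groups $a,b$, and let $\rho=q/p$. Put $e(x)=c$ if $r=0$ and $e(x)=-c$ if $r=1$, so that decision $y$ costs $e(x)(y-r)$. For a price $\lambda$, define
$$e_\lambda(x)=\begin{cases}e(x)+\lambda\rho&\text{if }g=a,\\ e(x)-\lambda&\text{if }g=b.\end{cases}$$

**Assumption 1 (Biased and nondegenerate inputs).** There is $\lambda>0$ such that $e_\lambda$ vanishes on exactly one input $x^\circ\in\mathcal X$, and this input belongs to group $b$. The numbers $\alpha=\mathbb P(e_\lambda<0\mid a)$ and $\beta=\alpha-\kappa$ satisfy $\alpha<1$ and
$$\mathbb P(e_\lambda<0\mid b)<\beta<\mathbb P(e_\lambda\le0\mid b).$$

For positive costs, and up to renaming groups and decisions, this holds for almost every $\theta$ under which the classifier's acceptance probabilities differ by more than $\kappa$ (App. A.1). We assume it from now on. Implicit constants may depend on $\theta$ and $\kappa$.

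For $x\ne x^\circ$, the *preferred decision* $y^\circ(x)$ is $1$ if $e_\lambda(x)<0$, and $0$ otherwise. Set $y^\circ(x^\circ)=f$, where $f\in(0,1)$ is chosen so that $\mathbb E[y^\circ\mid b]=\beta$. Define the *waste* and the *increment* of a decision by
$$\omega(x,y)=e_\lambda(x)\,(y-y^\circ(x)),\qquad \ell(x,y)=\begin{cases}\rho(\alpha-y)&\text{if }g=a,\\ y-\beta&\text{if }g=b.\end{cases}$$
The waste is zero for preferred decisions and for both decisions on $x^\circ$. Otherwise it is at least some constant $\omega_0>0$.

Let $W$ be the total waste of a trace and $Z=\Lambda_{\rho,\alpha}$ its total increment. We have $e(x)(y-y^\circ)=\omega(x,y)+\lambda\big(\ell(x,y)-\ell(x,y^\circ)\big)$ and $\mathbb E\,\ell(x,y^\circ)=0$. Hence every shield satisfies
$$\mathbb E[\mathit{cost}]=Tc^*+\mathbb E[W+\lambda Z],\qquad c^*:=\mathbb E\big[e(x)(y^\circ(x)-r)\big].\tag{2}$$

We measure the fluctuations of a trace by
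$$U=n_b-\rho\,n_a,\qquad V=n_{a1}-\alpha\,n_a.$$
By (1),
$$D\ge0\iff Z\ge UV/n_a.\tag{3}$$
Let $V^\circ$ be the value that $V$ would have under preferred decisions, so that $|V-V^\circ|\le W/\omega_0$. The pair $(U,V^\circ)$ is a sum of i.i.d. bounded centered vectors. Their coordinates are uncorrelated, with variances $\sigma_U^2=\rho$ and $\sigma_V^2=p\alpha(1-\alpha)$. In this notation,
$$S=\frac{\lambda\sigma_U\sigma_V}{2p}.$$

Finally, consider the additive group generated by the differences of the numbers $\ell(x,y^\circ(x))$ with $x\ne x^\circ$. It contains $\rho$. If it is dense in $\mathbb R$, set $\Delta=0$. Otherwise it equals $\Delta\mathbb Z$ for some $0<\Delta\le\rho$. For almost every $\theta$ we have $\Delta=0$ (App. A.1).

### 4.2 The Price of Forgetting

**Theorem 2 (Cost of static shields).** Suppose that Assumption 1 holds and that $N=N(T)$ satisfies $1/(2\kappa)<N\le\min(p,q)\,T/2$. Let $T\to\infty$.

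**(a)** We have
$$Tc^*-o(1)\le C_{\rm fin}\le C_{\rm stat}\le Tc^*+O(1),\qquad C_{\rm BW}\ge Tc^*+\Omega(\sqrt T).$$

**(b)** There is a constant $w=w(\theta,\kappa)$ such that, if $N\to\infty$, all limit points of
$$C_{\rm fin}-Tc^*-w\qquad\text{and}\qquad C_{\rm stat}-Tc^*-w-S$$
lie in $[0,\lambda\Delta]$. In particular, if also $\Delta=0$, then $C_{\rm stat}-C_{\rm fin}\to S$.

The bound $C_{\rm fin}\ge Tc^*-o(1)$ also holds for $N=1$ (Lemma 9). Applied to long horizons, it shows that no periodically fair shield has a long-run cost below $Tc^*$ per period, however much it remembers.

**Corollary 3 (Unit costs).** Suppose that all costs are $1$, all four inputs have positive probability, $p\ne q$, and the classifier's acceptance probabilities differ by more than $\kappa$. Let $N\to\infty$ within the range of Theorem 2. For large $T$, some $N$-composable shield makes at most $1.36$ more interventions per period than FinHzn in expectation. For almost every such $\theta$, the bound is $0.36$.

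**Example 3 (Continuation of Example 2).** With unit costs, the lender has $\lambda=1$, $\alpha=0.5$, $c^*=0.06$, $S\approx0.196$ and $\Delta=3/70$. Six applicants of each group per period suffice for bounded excess cost, while Static-BW requires ten and has unbounded excess. In the regime of Theorem 2(b), the price of forgetting eventually lies between $0.15$ and $0.24$ interventions per period.

The constant $S$ arises as follows. A single period needs $Z\ge UV/n_a$, and the right side has asymptotic mean zero. This condition is not convex, so it does not survive concatenation. For any $m>0$, the stronger condition
$$Z\ge Q:=\frac{(U+mV)^2}{4m\,n_a}\tag{4}$$
is convex. The asymptotic mean of $Q$ is smallest for $m=\sigma_U/\sigma_V$, where it equals $S/\lambda$. We fix this $m$ from now on.

The lower bound shows that no other convex condition is cheaper. The upper bound faces two obstacles. First, an online shield cannot in general meet (4) on atypical periods, so the condition must be modified there. Second, every online shield pays a further constant for not knowing the last inputs, and we must show that composability does not increase it.

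## 5 Algorithm for Static Shield Synthesis

### 5.1 The Certificate

Fix $\eta\in(0,\kappa)$, independent of $T$, such that $(\kappa+\eta)N\ge1$. This is possible because $N\ge\lfloor1/(2\kappa)\rfloor+1$. Let $s(t)$ be the point of $[\rho/2,2\rho]$ nearest to $\rho+m(t-\alpha)$, and put
$$\Phi=\min_{|t-\alpha|\le\eta}\Lambda_{s(t),t}.$$

**Definition 3 (Certified traces).** A trace containing both groups is *certified* if
$$\mathtt{WF}^a\in[\beta,\alpha+\eta],\qquad \mathtt{WF}^b\in[\beta-\eta,\alpha],\qquad \Phi\ge0.$$

**Lemma 4.** Every concatenation of certified traces is fair. Every trace satisfies $\Phi\ge Z-(1+\rho)(|U|+|V|)$. If $(|U|+|V|)/n_a$ is below a suitable positive constant, then also $\Phi\ge Z-Q$.

### 5.2 Recovering from Atypical Inputs

Let $[l,u]$ be the welfare interval of group $g$ in Definition 3, and write $\bar n=\max(n,N)$. The *corridor* of $g$ requires
$$\mathrm{lo}(n_g)\le n_{g1}\le\mathrm{hi}(n_g),\qquad \mathrm{lo}(n)=\lceil l\bar n\rceil-(\bar n-n),\quad \mathrm{hi}(n)=\lfloor u\bar n\rfloor.$$
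For $n_g\ge N$, this just says $\mathtt{WF}^g\in[l,u]$. The empty trace lies in both corridors. Moreover, $\mathrm{lo}\le\mathrm{hi}$ because $(u-l)\bar n\ge1$, the function $\mathrm{hi}$ is nondecreasing, and $\mathrm{lo}$ grows by at most one per step. So from within the corridors, some decision always stays within them.

Call a trace of length at most $T$ *winning* if, starting from it, some strategy guarantees that the completed trace of length $T$ is certified or is not $N$-balanced. Put
$$\zeta=\tfrac14(\kappa-\eta)\min(1,\rho),\qquad \delta=(\beta n_a-n_{a1})^++(n_{b1}-\alpha n_b)^+.$$
Note that $\zeta\le\min(1-\beta,\rho\alpha)$.

**Lemma 5 (Recovery).** A trace of length $T-j$ that lies in both corridors is winning if
$$\Phi+2\zeta j\ge(1+2\rho)(1+\delta).$$

### 5.3 The Endgame

In the *$j$-step endgame*, a position starts at $z\in\mathbb R$ and moves by $\ell(x,y)$ at each step. The final position must be nonnegative for every input sequence. The *loss* is the total waste plus $\lambda$ times the final position.

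Let $G_j(z)$ be the least expected loss, or $\infty$ if the requirement cannot be met, and let $w_j=\inf_zG_j(z)$. Since waste is nonnegative, $w_j$ is nondecreasing in $j$. The constant in Theorem 2 is $w=\lim_jw_j$.

**Lemma 6 (Endgame).** The limit $w$ is finite. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $M$ and every start $|z_0|\le M^{0.9}$, the $M$-step endgame has a strategy with the following properties.

1. Its expected loss is at most $w+\lambda\Delta+\varepsilon$.
2. Its position is at least $-\zeta j-C_\varepsilon$ whenever $j$ steps remain.
3. With probability $1-O(M^{-2})$, it incurs no waste while more than $M^{1/3}$ steps remain.

Thus, when $\Delta=0$, every moderate starting position is asymptotically as good as the best one.

### 5.4 The Shield

**Definition 4 (Static-Curve shields).** Fix $\varepsilon>0$ and let $M=\lceil T^{2/3}\rceil$. The *plan* for a period has two phases.

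1. *Opening, for $T-M$ steps.* On $x\ne x^\circ$, propose the preferred decision. On the $k$-th occurrence of $x^\circ$, propose $\lfloor kf\rfloor-\lfloor(k-1)f\rfloor$. If the proposal would leave a corridor, take the other decision; we call this a *correction*.
2. *Endgame, for $M$ steps.* Let $Q_0$ be the value of $Q$ after the opening. Play the strategy of Lemma 6 on the position $Z-Q_0-\varepsilon$. If its start is undefined or out of range, follow the classifier.

The *Static-Curve shield* follows the plan as long as the planned decision leads to a winning trace. Otherwise it switches to a winning strategy for the rest of the period.

**Theorem 7 (Correctness and cost of Static-Curve shields).** Under the hypotheses of Theorem 2, for every $\varepsilon>0$ and all large $T$, the Static-Curve shield is $N$-composable. For a constant $c_0>0$, its expected cost is at most
$$Tc^*+w+S+\lambda\Delta+(1+\lambda)\varepsilon+O(e^{-c_0N})+o(1).$$

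## 6 Related Work

Periodic fairness was formulated by Alamdari et al. (2024). Cano et al. (2025a) introduced the shields studied here and proved conditional correctness of two static constructions, without bounding their excess cost. Our corridors extend their rounding argument for Static-BW. Later work treats enforcement for sequences of coin tosses (Cano, Henzinger, and Kueffner 2025b) and energy shields (Cano, Henzinger, and Kueffner 2026). Energy shields keep running statistics of the whole history and give probabilistic guarantees. We are not aware of earlier bounds on the cost of the best static shield.

Good and Mittal (1987) study sampling designs that avoid paradoxes when two-by-two tables are pooled. A shield cannot use such designs, because it does not choose who arrives. Dwork and Ilvento (2019) show that fairness can fail under several kinds of composition. Troxell, Roemer, and Montúfar (2026) bound the pooled bias of fair batches by the threshold plus a term proportional to the variation in group shares. Our guarantee has no such extra term.

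The convex geometry we use comes from other fields. Martínez-Legaz and Svaiter (2008) showed that the minimal convex majorants of a duality product are the Fitzpatrick functions of maximal monotone operators. The equivalence of conditions 2 and 3 in Theorem 1 is Lemma 2.12 of Kramkov and Xu (2019) in different coordinates, and we reproduce their separation argument. The Gaussian extremal problem behind $S$, with a slanted line as its solution, appears in their analysis of the insider trading model of Rochet and Vila (1994). Our contribution is the connection to static shields, together with the online construction and the matching lower bound.

Bounded regret is known for online allocation with finitely many types and linear constraints (Arlotto and Gurvich 2019; Vera and Banerjee 2021). Ao et al. (2024) use safety buffers for constraints that must hold at all times. Equation (2) is a standard reduced-cost decomposition, and our tracking estimate is a drift argument in the style of Hajek (1982). Bounds of order $O(1)$ do not determine the price of forgetting, which is itself a constant. This is why we need Lemma 6.

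## 7 Discussion and Future Work

**Static versus dynamic shielding.** Under Assumption 1 and with long balanced periods, remembering past periods saves only a bounded cost per period. The large excess of Static-BW comes from its choice of curve. Static shields do have real limitations when a group can be almost absent from a period or when the distribution is unknown (App. A.2).

**Cases left open.** When $\Delta>0$, we determine the price only to within $\lambda\Delta$. For fixed $N$, we prove only that it is bounded. Assumption 1 excludes ties, such as equal group shares with unit costs. Our results are asymptotic in $T$, and we give no rate of convergence.

**Other fairness properties.** The proof of Theorem 1 uses only additivity of the counters, so it also covers equal opportunity. The cost analysis does not, because there the shield learns only after deciding whether an individual counts. That case and the case of more than two groups remain open.

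## A Additional Insights

### A.1 When Assumption 1 Holds

Fix a finite set of positive costs. "Almost every" refers to Lebesgue measure on the distributions over all triples $(g,r,c)$. Let $\theta$ have full support, and suppose the classifier favors $a$ by more than $\kappa$.

On $\lambda>0$, the function $\mathbb P(e_\lambda<0\mid a)-\mathbb P(e_\lambda<0\mid b)$ is a nonincreasing step function. It starts at the classifier's bias and ends at $-1$. Two inputs cause a jump at the same $\lambda$ only if $\rho$ is a ratio of two costs. This happens on a null set of $\theta$, as does the event that some value of the function equals $\kappa$.

Outside these sets, a single input makes the function jump across $\kappa$. If that input belongs to $b$, Assumption 1 holds. Otherwise it holds after exchanging both the group names and the decision names.

The group defining $\Delta$ then contains $\rho$ and $1-\beta-\rho\alpha$, so it is dense when $(1-\beta)/\rho-\alpha$ is irrational. For fixed distributions within the two groups, $\alpha$ and $\beta$ take finitely many values, so only countably many $\rho$ are exceptional.

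*Proof of Corollary 3.* Call the larger group $a$, and exchange the decision names if necessary so that the classifier favors it. Since $\rho<1$, Assumption 1 holds with $\lambda=1$ and $x^\circ=(b,0,1)$. Then $S<1/\sqrt8<0.36$ and $\Delta\le\rho<1$. Apply Theorem 2(b). ∎

### A.2 Limits of Static Shields

**Proposition 8.**

**(a)** Under Assumption 1, if $N$ is fixed and $2\kappa(N+2)<\min(\beta,1-\beta)$, then $C_{\rm stat}\ge Tc^*+\Omega(T)$.

**(b)** Let $\theta_1,\theta_2$ have the same support and satisfy Assumption 1, with $(\rho_1-\rho_2)(\alpha_1-\alpha_2)<0$. Let $1\le N\le\min(p_k,q_k)T/2$ for $k=1,2$. Then every $N$-composable shield has expected cost at least $Tc_k^*+\Omega(T)$ under some $\theta_k$.

*Proof.* Suppose that $N$-fair shields have cost $Tc^*+o(T)$ along a sequence of horizons. By Lemma 9 below, $W/T$ and $Z/T$ tend to zero in probability. So these shields generate balanced traces $\tau$ with $(R,\mathtt{WF}^a,\mathtt{WF}^b)\to(\rho,\alpha,\beta)$, and hence with $D\to0$. For (b), two such traces, one for each distribution, would violate condition 2 of Theorem 1.

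For (a), give the shield $T-N-1$ inputs from $a$, followed by $N$ inputs from $b$. Complete this to a trace $\tau_1$ with an input from $a$, and to a trace $\tau_2$ with an input from $b$. Put $\beta'=\mathtt{WF}^b(\tau_1)$. The two traces differ by $o(1)$ in $\mathtt{WF}^a$, and by at least $\min(\beta',1-\beta')/(N+1)$ in $\mathtt{WF}^b$. Both are balanced and therefore fair, so
$$\min(\beta',1-\beta')\le2\kappa(N+1)+o(1).$$
Now concatenate $\tau$ with $\lceil\sqrt T\rceil$ copies of $\tau_1$. The result has welfares $\mathtt{WF}^a(\tau_1)+o(1)$ and $\beta+o(1)$. Since it and $\tau_1$ are fair, $|\beta-\beta'|\le2\kappa+o(1)$. Together, the two bounds contradict the hypothesis. ∎

## B Detailed Proofs

### B.1 Fairness under Concatenation

*Proof of Theorem 1.*

**1 ⇒ 2.** Concatenate copies of two traces so that the first contributes a fraction $\mu$ of the individuals of group $a$. Every rational $\mu\in(0,1)$ can be obtained. The quantities $R$, $\mathtt{WF}^a$ and $R(\kappa+\mathtt{WF}^b)$ are averaged with weights $\mu$ and $1-\mu$. So the margin of the concatenation is
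$$\mu D_1+(1-\mu)D_2+\mu(1-\mu)(R_1-R_2)(\mathtt{WF}^a_1-\mathtt{WF}^a_2)\ge0.$$
Divide by $\mu(1-\mu)$ and use $\inf_\mu\big(\frac{D_1}{1-\mu}+\frac{D_2}{\mu}\big)=(\sqrt{D_1}+\sqrt{D_2})^2$.

**2 ⇒ 3.** By (1), the set of $(s,t)$ with $\Lambda_{s,t}(\tau)<0$ is $\{(R-s)(t-\mathtt{WF}^a)>D\}$. It has an upper-left part, where $s<R$, and a lower-right part, where $s>R$. Let $O_1$ and $O_2$ be the unions of these respective parts over $\tau\in\mathcal S$. Both are open, and $O_1$ is preserved by moving up or left.

The two sets are disjoint. Indeed, suppose $(s,t)$ lies in the upper-left part of $\tau_1$ and the lower-right part of $\tau_2$. By the Cauchy–Schwarz inequality,
$$\big((R_1-s)+(s-R_2)\big)\big((t-\mathtt{WF}^a_1)+(\mathtt{WF}^a_2-t)\big)>\big(\sqrt{D_1}+\sqrt{D_2}\big)^2,$$
which contradicts condition 2.

Each line $s+t=z$ meets both sets, and meets $O_1$ in an open half-line. Let $(s(z),t(z))$ be its endpoint. This point lies in neither set, because the sets are open and disjoint. Invariance of $O_1$ under upward moves makes $s(z)$ nondecreasing, and invariance under leftward moves makes $t(z)$ nondecreasing. These endpoints form the required curve.

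**3 ⇒ 1.** By additivity, every concatenation has $\Lambda_{s,t}\ge0$ on $\Gamma$. Choose the point of $\Gamma$ with $s+t=R+\mathtt{WF}^a$. Then (1) gives $D\ge(R-s)^2\ge0$. ∎

### B.2 Certificates and Recovery

*Proof of Lemma 4.* The conditions of Definition 3 are homogeneous linear inequalities in the counters, so concatenation preserves them. It remains to show that a certified trace is fair.

We have $\mathtt{WF}^b-\mathtt{WF}^a\le\alpha-\beta=\kappa$. If $\mathtt{WF}^a\le\alpha-\eta$, then $\mathtt{WF}^a-\mathtt{WF}^b\le\kappa$ because $\mathtt{WF}^b\ge\beta-\eta$. Otherwise $t=\mathtt{WF}^a$ is within $\eta$ of $\alpha$, and (1) gives $n_aD=\Lambda_{s(t),t}\ge0$.

For the two bounds, expand
$$\Lambda_{s,t}=Z-(t-\alpha)U-(s-\rho)V+(s-\rho)(t-\alpha)n_a.$$
At $s=s(t)$ the last term is nonnegative and $|s-\rho|\le\rho$, which gives the first bound. If $s(t)=\rho+m(t-\alpha)$, completing the square gives $\Lambda_{s(t),t}\ge Z-Q$. Otherwise the last term is at least $\rho^2n_a/(4m)$. In that case $\Lambda_{s(t),t}\ge Z$ once $(|U|+|V|)/n_a$ is small enough. ∎

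*Proof of Lemma 5.* Reject in group $a$ and accept in group $b$ whenever the corridors permit. Suppose that $j_a$ and $j_b$ further individuals of the two groups arrive, and that the completed trace is balanced. Its counters, marked with primes, satisfy
$$n_{a1}'=\max\big(n_{a1},\lceil\beta n_a'\rceil\big)\le n_{a1}+\beta j_a+1+\delta,$$
$$n_{b1}'=\min\big(n_{b1}+j_b,\lfloor\alpha n_b'\rfloor\big)\ge n_{b1}+\alpha j_b-1-\delta.$$
For $|t-\alpha|\le\eta$, both $t-\beta$ and $\alpha-t+\kappa$ are at least $\kappa-\eta$. Hence, for $s\in[\rho/2,2\rho]$,
$$\Lambda_{s,t}'-\Lambda_{s,t}\ge(\kappa-\eta)(j_b+sj_a)-(1+s)(1+\delta)\ge2\zeta j-(1+2\rho)(1+\delta).$$
So $\Phi'\ge0$. The corridors give the two welfare conditions. ∎

### B.3 The Endgame

*Proof of Lemma 6.* Reusing a strategy from a higher start shows that
$$G_j(z')\le G_j(z)+\lambda(z'-z)\qquad\text{for }z'\ge z.\tag{5}$$
Put $\ell_0=1+\rho$, which bounds $|\ell|$.

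**Step 1: steering into an interval.** Fix $L$, $d$ and $H\ge\ell_0$, and suppose that $G_L\le B<\infty$ on $[d-H,d+H]$. We construct a strategy with properties 2 and 3 and with expected loss at most
$$B+O(e^{-\gamma H})+o(1)\qquad(M\to\infty).\tag{6}$$
Here $\gamma>0$ and the constant in $O(e^{-\gamma H})$ do not depend on $L$, $d$ or $H$.

Let $M'=M-L$, and let $z_i$ be the position after step $i$. During the first $M'$ steps, take preferred decisions, and accept $x^\circ$ exactly when the position is below $d$. There is one exception. If this decision would put $z_i$ below the *floor* $d-H-\zeta(M'-i)$, make a *rescue*: reject if the group is $a$, and accept if it is $b$.

A rescue has increment at least $\min(\rho\alpha,1-\beta)\ge\zeta$. For large $M$ the start is above the floor, so the floor is never crossed. In the last $L$ steps, play optimally. This is feasible by (5), since $z_{M'}\ge d-H$. Property 2 follows from the floor and the bound on $|\ell|$.

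Let $Y_i=|z_i-d|$. When $z_i\ge d$, no rescue occurs at the next step and the mean increment is $-\theta(x^\circ)f$. When $z_i<d$, the mean increment is at least $\theta(x^\circ)(1-f)$, because rescues only increase it. Thus $Y_i$ has bounded steps, and a uniformly negative drift whenever $Y_i\ge\ell_0$. For suitable constants $\gamma,\gamma'>0$ this gives
$$\mathbb E\big[e^{\gamma Y_{i+1}}\mid\text{past}\big]\le e^{-\gamma'}e^{\gamma Y_i}+O(1),$$
and therefore
$$\mathbb E\,e^{\gamma Y_i}\le O(1)+e^{\gamma Y_0-\gamma'i}.$$

A rescue at step $i+1$ requires $Y_i>H+\zeta(M'-i-1)-\ell_0$. Since $Y_0=o(M)$, Markov's inequality bounds its probability by
$$O\big(e^{-\gamma H-\gamma\zeta(M'-i)}\big)+e^{-\Omega(M)}.$$
Only rescues cause waste in the first $M'$ steps. Summing this bound proves property 3, and shows that the expected waste in these steps is $O(e^{-\gamma H})+o(1)$. By (5), the expected remaining loss is at most
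$$B+\lambda\,\mathbb E(Y_{M'}-H)^+=B+O(e^{-\gamma H})+o(1).$$
This proves (6).

Taking $L=0$, $d=H=\ell_0$ and $B=2\lambda\ell_0$ shows that $G_M(0)$ is bounded for large $M$. Hence $w<\infty$.

**Step 2: long intervals of nearly optimal positions.** Fix $H\ge\ell_0$ and $0<\varepsilon'<\omega_0$. Choose a finite subset $F$ of the group defining $\Delta$ such that every $z\in[-H,H]$ has some $\nu\in F$ with $0\le z-\nu\le\Delta+\varepsilon'$.

Write $\ell_x=\ell(x,y^\circ(x))$. There is an integer $J\ge1$ such that every $\nu\in F$ has the form $\sum_{x\ne x^\circ}k_x\ell_x$, with integers $|k_x|\le J$ that sum to zero. Consider an input word with $J+k_x$ copies of each $x\ne x^\circ$. Its length is $K=J(|\mathcal X|-1)$. Under preferred decisions its total increment is $\nu_0+\nu$, where $\nu_0=J\sum_{x\ne x^\circ}\ell_x$.

Let $\theta_0=\min_{x\in\mathcal X}\theta(x)$. Since $w_j$ converges, there are $L$ and $z^*$ with
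$$G_{L+K}(z^*)<w_L+\theta_0^K\varepsilon'.$$
Under optimal play from $z^*$, consider the random variable
$$(\text{waste in the first }K\text{ steps})+\big(G_L(z_K)-w_L\big).$$
Both summands are nonnegative, and the mean is below $\theta_0^K\varepsilon'$. Every input word of length $K$ has probability at least $\theta_0^K$, so the variable is below $\varepsilon'$ on *every* word. Since $\varepsilon'<\omega_0$, the first $K$ steps incur no waste.

Applying this to the words above gives $G_L(z^*+\nu_0+\nu)\le w+\varepsilon'$ for all $\nu\in F$. Put $d=z^*+\nu_0$. By (5),
$$G_L\le w+\lambda\Delta+(1+\lambda)\varepsilon'\qquad\text{on }[d-H,d+H].$$
Choose $H$ large and $\varepsilon'$ small, and apply Step 1. ∎

### B.4 Upper Bounds

*Proof of Theorem 7.* For large $T$ the empty trace is winning by Lemma 5, and the shield visits only winning traces. So every balanced period is certified, and Lemma 4 gives composability. It remains to bound the cost.

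**Step 1: corrections are rare.** Fix a group and number its individuals $1,2,\ldots$. Let $\mu=\alpha$ for group $a$ and $\mu=\beta$ for group $b$. The group's welfare interval satisfies $l+\eta\le\mu\le u-\eta$. Over any range of indices, the sum of the proposals is within $1$ of the sum of the values $y^\circ$. These values are i.i.d. in $[0,1]$ with mean $\mu$.

Suppose the $n$-th proposal is an acceptance that gets corrected. Let $k<n$ be the last index at which a rejection was corrected, or $0$ if there is none. The number accepted up to index $k$ is $\mathrm{lo}(k)$ or $0$, and so is at most $\mu k+1$. Accepting at index $n$ would bring this number above $u\bar n$. Hence the proposals with indices in $(k,n]$ sum to at least $\mu(n-k)+\eta\bar n-1$.

If instead a rejection is corrected at index $n$, the number accepted before it is below $l\bar n-(\bar n-n)\le\mu n-\eta\bar n$. At the last corrected acceptance $k$, or at $k=0$, this number was at least $\mu k-1$. So the proposals in $(k,n]$ sum to at most $\mu(n-k)-\eta\bar n+1$.

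By Hoeffding's inequality and a union bound over $k$, a correction at index $n$ has probability $O(e^{-2c_0\bar n})$ for some $c_0>0$. Summing over $n$, the expected waste of the opening is $O(e^{-c_0N})$.

**Step 2: typical runs of the plan.** Let $A_1$ be the event that, throughout the opening,

- no correction occurs at a group index above $T^{1/4}$, and
- the centered sums $U$, $V^\circ$ and $\sum_i\ell(x_i,y^\circ(x_i))$ have absolute value at most $\sqrt T\log T$.

On $A_1$, during the opening we have $|V-V^\circ|\le T^{1/4}$ and $U,V,Z=O(\sqrt T\log T)$. Since $U=i-n_a/p$ at time $i$, the opening ends with $n_a=pT+O(M)$. Thus $Q_0=O(\log^2T)$, and the endgame starts within the range of Lemma 6.

Moreover, on $A_1$ every continuation of the opening within the period has $n_a,n_b\ge N$ and welfares $(\alpha,\beta)+o(1)$. So it lies in both corridors, has $\delta=0$, and satisfies $\Phi\ge Z-Q$ by Lemma 4.

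Let $A_2\subseteq A_1$ be the event that, in addition, the endgame incurs no waste while more than $M^{1/3}$ steps remain, and $U$ and $V^\circ$ move by at most $\sqrt M\log T$ during the endgame. Step 1, Hoeffding's inequality and Lemma 6 give $\mathbb P(A_2)=1-o(1/T)$.

On $A_2$, both $U$ and $V$ move by $O(T^{1/3}\log T)$ during the endgame. This remains true if the last $M^{1/3}$ steps are changed arbitrarily. In all these cases,
$$Q=Q_0+O(T^{-1/6}\log^2T).\tag{7}$$

**Step 3: on $A_2$, the shield follows the plan.** We check that every prefix of the planned trace is winning for large $T$. Let $j$ be the number of remaining steps.

- If $j\ge M$, Lemma 4 gives $\Phi\ge-O(\sqrt T\log T)$. Also $\delta\le|V|+|Z+\rho V|=O(\sqrt T\log T)$. Since $j\ge T^{2/3}$, Lemma 5 applies.
- If $M^{1/3}<j<M$, property 2 of Lemma 6 gives $\Phi\ge Z-Q\ge-\zeta j-O(\log^2T)$. Since $\delta=0$, Lemma 5 applies again.
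- If $j\le M^{1/3}$, the plan itself is a winning strategy. On every continuation it ends with $Z\ge Q_0+\varepsilon$, so $\Phi\ge Z-Q\ge0$ by (7).

**Step 4: the cost.** The quantity $W+\lambda Z$ is always $O(T)$ in absolute value. By Step 3, its expectation under the shield differs by $o(1)$ from its expectation under the plan, restricted to $A_1$. On $A_1$, the plan satisfies
$$W+\lambda Z=(\text{waste of the opening})+(\text{loss of the endgame})+\lambda(Q_0+\varepsilon).$$
Step 1 and Lemma 6 bound the expectations of the first two terms. For the third, replacing $V$ by $V^\circ$ changes $Q_0$ by $o(1)$ on $A_1$. Therefore
$$\mathbb E[Q_0\mathbf 1_{A_1}]\le\frac{\sigma_U^2+m^2\sigma_V^2}{4mp}+o(1)=\frac S\lambda+o(1).$$
The theorem follows from (2). ∎

*Upper bounds in Theorem 2.* Theorem 7 gives both upper bounds on $C_{\rm stat}$, since $\varepsilon$ is arbitrary.

For $C_{\rm fin}$, make two changes. Replace $Q_0$ by the value $Q_0'$ of $UV/n_a$ after the opening, and replace "certified" by "fair" in the definition of winning. Lemma 5 remains valid because certified traces are fair. Steps 1 and 2 and the first two cases of Step 3 still apply, since $Q_0'$ and $Q$ are $O(\log^2T)$.

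In the third case, the estimate behind (7) gives $UV/n_a=Q_0'+o(1)$ at the end, so $D\ge0$ by (3). The other fairness inequality holds because the welfares are $(\alpha,\beta)+o(1)$. Finally, $\mathbb E[Q_0'\mathbf 1_{A_1}]=o(1)$, because $V^\circ$ has mean zero given the sequence of groups. Hence $C_{\rm fin}\le Tc^*+w+\lambda\Delta+o(1)$ when $N\to\infty$. ∎

### B.5 Lower Bounds

**Lemma 9.** Let $1\le N\le\min(p,q)T/2$ and fix $L\ge0$. Let $A$ be the event that $|U|,|V^\circ|\le T^{0.6}$ at time $T-L$. For an $N$-fair shield, define at time $T$
$$X=W+\lambda\big(Z-UV^\circ/n_a\big).$$
For large $T$, on $A$ the final trace is balanced and $X\ge W/2$. Moreover, uniformly over such shields,
$$\mathbb E[\mathit{cost}]=Tc^*+\mathbb E[X\mathbf 1_A]+o(1).$$

*Proof.* On $A$ we have $n_a=pT+O(T^{0.6})$, so the final trace is balanced and hence fair. By (3),
$$X\ge W-\frac{\lambda|U|\,|V-V^\circ|}{n_a}\ge W\Big(1-\frac{\lambda|U|}{\omega_0n_a}\Big)\ge\frac W2.$$
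Set $UV^\circ/n_a=0$ when $n_a=0$. This variable is $O(T)$ and has mean zero given the sequence of groups. Since $\mathbb P(A)=1-o(1/T)$, the last claim follows from (2). ∎

In particular, $C_{\rm fin}\ge Tc^*-o(1)$.

*Lower bound on $C_{\rm BW}$.* Let the welfare interval be $[t-\kappa,t]$, where necessarily $0\le t\le2$. On balanced traces, $V\le(t-\alpha)n_a$ and
$$Z\ge(t-\alpha)n_b-\rho V=(t-\alpha)U+\rho\big((t-\alpha)n_a-V\big).$$
Together with $W\ge\omega_0|V-V^\circ|$, this gives
$$W+\lambda Z\ge\lambda(t-\alpha)U+\min(\omega_0,\lambda\rho)\,\big|(t-\alpha)n_a-V^\circ\big|.$$
Unbalanced traces have exponentially small probability, and $\mathbb E\,U=0$. Given the sequence of groups, $V^\circ$ is centered, so its mean distance from any constant is at least half its mean absolute value. By the central limit theorem, $\mathbb E|V^\circ|=\Omega(\sqrt T)$. Now apply (2). ∎

*Lower bounds in Theorem 2(b).* Take optimal $N$-fair or optimal $N$-composable shields, along a sequence of horizons that attains the lower limit in question. By the upper bounds, their costs are $Tc^*+O(1)$. By Lemma 9, the variables $W$ and $Z$ are bounded in probability.

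**Step 1: a limiting constraint.** Assign to each trace with $n_a>0$ the point
$$(\xi,\psi,\chi)=\Big(\frac{p\sqrt T\,U}{\sigma_Un_a},\ \frac{p\sqrt T\,V}{\sigma_Vn_a},\ \frac{p^2T\,Z}{\sigma_U\sigma_Vn_a}\Big).$$
By (3), fair traces containing both groups satisfy $\chi\ge\xi\psi$. Also
$$\lambda Z=2S\,\chi\cdot\frac{n_a}{pT}.$$
For the shield's random trace, $(\xi,\psi)$ converges in law to a standard Gaussian vector, and $\chi$ is bounded in probability.

We define functions $h_T$ such that $\chi\ge h_T(\xi,\psi)$ on all balanced traces of the shield, and such that $h_T\to h$ locally uniformly along a subsequence. In the $N$-fair case, take $h_T=h=\xi\psi$.

In the composable case, concatenation averages the assigned points with weights proportional to $n_a$. So the convex hull of the points of the shield's balanced traces lies in $\{\chi\ge\xi\psi\}$. Let $h_T(\xi,\psi)$ be the least $\chi$ in this hull above $(\xi,\psi)$, or $\infty$ if there is none. Then $h_T$ is convex and $h_T\ge\xi\psi$.

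The functions $h_T$ are eventually uniformly bounded above on any fixed square. To see this, choose four small discs beyond its corners, so that any choice of one point from each disc has the square in its convex hull. Each disc has positive Gaussian measure, and $\chi$ is bounded in probability. So for large $T$, each disc contains the point $(\xi,\psi)$ of a balanced trace whose $\chi$ is below a fixed constant. Convexity gives the bound on the square.

A uniformly bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence (Rockafellar 1970, Theorem 10.9). A diagonal argument now gives a finite convex limit $h\ge\xi\psi$ on $\mathbb R^2$.

**Step 2: adding the endgame loss.** Fix $L$ and $J$, and let $A$ be as in Lemma 9. Let $(\xi',\psi')$ be the value of $\big(U/(\sigma_U\sqrt T),\,V^\circ/(\sigma_V\sqrt T)\big)$ at time $T-L$. Let $A'$ be the event that $\|(\xi',\psi')\|\le J$ and that the waste up to time $T-L$ is at most $T^{1/4}$. The second condition holds with probability $1-o(1)$, and $A'\subseteq A$ for large $T$.

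On $A'$, *every* continuation is balanced and ends with $(\xi,\psi)=(\xi',\psi')+o(1)$ and $n_a=(1+o(1))pT$. Hence, with uniform error terms, every continuation satisfies
$$\lambda Z\ge2S\,h(\xi',\psi')-o(1),\qquad \lambda UV^\circ/n_a=2S\,\xi'\psi'+o(1).$$
The right side of the first inequality is known at time $T-L$. After shifting $Z$ by this threshold, the shield's last $L$ decisions therefore form a feasible strategy in the $L$-step endgame. Their expected loss is at least $w_L$. So, on $A'$,
$$\mathbb E[X\mid\text{first }T-L\text{ inputs}]\ge w_L+2S\big(h(\xi',\psi')-\xi'\psi'\big)-o(1).$$

On $A\setminus A'$ we have $X\ge0$. Let $T\to\infty$, then $J\to\infty$, and then $L\to\infty$. By Lemma 9 and monotone convergence,
$$\liminf\big(\mathbb E[\mathit{cost}]-Tc^*\big)\ge w+2S\;\mathbb E\big[h(\xi,\psi)-\xi\psi\big],$$
where now $(\xi,\psi)$ is a standard Gaussian vector.

**Step 3: the Gaussian inequality.** In the $N$-fair case, the right side equals $w$. In the composable case, let $\bar\xi=(\xi+\psi)/2$. Then $\mathbb E[(\xi,\psi)\mid\bar\xi]=(\bar\xi,\bar\xi)$, so Jensen's inequality gives
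$$\mathbb E\,h(\xi,\psi)\ge\mathbb E\,h(\bar\xi,\bar\xi)\ge\mathbb E\,\bar\xi^{\,2}=\tfrac12.$$
Since $\mathbb E[\xi\psi]=0$, the lower limit is at least $w+S$. This completes the proof of Theorem 2. ∎
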